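# PackCache Revisited: A Short Proof of the 2/α Bound, with a Repair for α > 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online cost-driven caching in the cloud, where storage and transfer prices are uniform and two frequently co-utilised items can be transferred together at a discount factor $\alpha\in(0,1]$. Wu et al. stated that their *PackCache* algorithm is $2/\alpha$-competitive. Their analysis assumes that an expired copy never coexists with another copy, which their pseudocode does not ensure. We give a short proof that needs no classification of requests and no structure of an optimal schedule. It establishes the bound for every $\alpha$ once a one-line repair enforces that assumption, and for the unmodified pseudocode when $\alpha\le 2/3$. The restriction is necessary: for $\alpha>2/3$, the worst-case ratio of the unmodified pseudocode is exactly $5/(1+\alpha)>2/\alpha$. The same short proof gives the ratio $1+1/\alpha$ for the repaired algorithm with a shorter timer. Hence the claimed lower bound of $2/\alpha$ for all deterministic algorithms fails for every $\alpha<1$.

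## 1 Introduction

A cloud application pays both to keep data on a server and to move data between servers. When two items are often needed together, sending them as one package lowers the second charge. Wu et al. [1] proposed *PackCache* to exploit this online. The algorithm packs frequent pairs and keeps each requested copy until its idle storage has cost as much as one transfer. Their main theorem states that it is $2/\alpha$-competitive, where $\alpha$ is the packing discount.

The difficulty is that the last copy of an item can never be deleted, which couples the servers. The proof in [1] compares costs request by request and does not account for keeping that copy. It also rests on Observation 1 of [1], according to which no copy outlives its timer while several copies exist. However, Algorithm 4 of [1] renews a last copy for a whole period, even if a second copy appears in the meantime. We therefore distinguish the printed *renewal rule* from the *prompt rule*, which releases the old copy at once and makes the observation true.

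One idea handles both rules. We prolong every offline copy by the length of the online timer and count the prolonged copies at each instant. The integral of this count bounds both the online storage and the online transfers.

Our contributions, all in the homogeneous cost model of [1], are as follows.

- We give a short, self-contained proof of the $2/\alpha$ bound, with no additive constant. It covers the prompt rule for all $\alpha$ and the renewal rule for $\alpha\le2/3$ (Theorem 1).
- We show that the remaining case cannot be proved. For $\alpha>2/3$, the theorem of [1] is false for the printed rule, whose exact ratio is $5/(1+\alpha)$ (Theorem 2).
- We correct the lower bound of [1]. The ratio $1+1/\alpha$ is achievable, and it is optimal among deterministic algorithms that pay the undiscounted transfer price (Theorem 3).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the algorithm and the entire proof of the main theorem. Section 5 gives the two corrections, and Section 6 concludes.

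## 2 Related Work

In the offline setting, Veeravalli [2] formulated the trade-off between caching and transferring shared data. Wang et al. [3] solved the homogeneous single-item problem by dynamic programming, and Huang et al. [4] added packing.

In the online setting, Wang et al. gave a 3-competitive single-item algorithm [3]. They later gave a lower bound of 2 and an algorithm claimed to match it [5]. Wu et al. [1] carried this approach over to packed pairs, and Sarkar et al. [6] to larger packages. The latter two papers argue by cases on the size of a request and on which items are present.

The closest work is that of Zuo, Tang and Lee [7]. With its distrust parameter set to 1, their algorithm is the prompt rule for a single item, and they prove it 2-competitive. The repair is thus taken from their work, and Theorem 1(a) could also be deduced from their result by summing over items. Their proof allocates online costs to four types of request, establishes four structural properties of an optimal schedule, and partitions the sequence according to that schedule. Zuo et al. [8] treat unequal storage prices by an induction that also uses the structure of an optimum. Both papers refute the upper bound claimed in [5], and [8] identifies fixed-period renewal as a weakness. Their examples use unequal prices or a relocation step that *PackCache* does not have.

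Our proof dispenses with the allocation, the structural properties, the partition and the induction. Two classical ideas lie behind it. The break-even timer comes from rent-or-buy algorithms [9]. Counting what was requested in a sliding window comes from Denning's working sets [10], and prolonging the offline copies echoes the comparison of the working-set policy with the offline policy VMIN [11]. The point here is that the same count also pays for the compulsory last copy.

## 3 Problem Formulation

### 3.1 Problem Model

There are items $d_1,\dots,d_k$ and fully connected servers $s_1,\dots,s_m$. Requests arrive at times $0<t_1<\dots<t_n=T$. Each asks for one or two items at one server.

A *copy* of an item occupies one server for a closed time interval, possibly a single instant. At time 0, each item has one copy, on $s_1$. Every other copy is created by a transfer from a server holding the item. A schedule is *feasible* if each item has a copy at every time in $[0,T]$, and each request finds its items on its server at its arrival time.

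### 3.2 Cost Model

Each copy costs $\mu>0$ per unit time, and transferring one item costs $\lambda>0$. A pair is *frequent* if it accounts for at least a fraction $\gamma$ of the two-item requests so far, including the current one. A request for a frequent pair may be served at cost $2\alpha\lambda$ by a package from a server holding both items. As in the cost model and proofs of [1], storage is not discounted.

We split the price of a package equally between its items. Our upper bounds use only the fact that **moving an item costs between $\alpha\lambda$ and $\lambda$**. They therefore hold for any method of mining pairs, even if the offline schedule may pack without restriction.

### 3.3 Problem Goal

The goal is to minimise the total cost over $[0,T]$. An online algorithm is *$\rho$-competitive* if, on every instance, its cost is at most $\rho$ times that of every feasible schedule.

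## 4 An Online 2/α-Competitive Algorithm

*PackCache* uses timers of length $\Delta=\lambda/\mu$. The initial copies count as requested at time 0. A request is processed before an expiry at the same instant.

> **On a request at server $s$ at time $t$.** Fetch the missing items, as a package if both are missing and packing is permitted. Set the timer of each requested item on $s$ to $t+\Delta$.
>
> **When a timer runs out.** Delete the copy, unless it is the only copy of its item. In that case, apply the chosen rule:
>
> - *Renewal rule* (Algorithm 4 of [1]): restart the timer for another $\Delta$.
> - *Prompt rule* (which enforces Observation 1 of [1]): keep the copy until the next request for the item. If that request is at another server, delete the copy right after the transfer.

### 4.1 Competitive Analysis

Fix an item, and let the algorithm run on, uncharged, until $T+\Delta$. Call an online copy *fresh* at time $t$ if the item was requested on its server during $[t-\Delta,t]$, and *stale* otherwise. Let $c(t)$ be the number of online copies and $f(t)$ the number of fresh ones. We ignore the finitely many instants at which copies are created or deleted.

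**Observation 1.** *Every online copy exists and is fresh for the first $\Delta$ time units after its creation.*

Indeed, it is created at a request, which sets its timer.

**Observation 2.** *Under the prompt rule, $c\le\max\{1,f\}$. Under the renewal rule, $c\le f+1$.*

Indeed, a copy turns stale only when it is the sole copy, so two stale copies never coexist. The prompt rule also deletes a stale copy as soon as another copy appears.

**Theorem 1.** *With $\Delta=\lambda/\mu$, PackCache is $2/\alpha$-competitive*

*(a) under the prompt rule, for every $0<\alpha\le1$;*

*(b) under the renewal rule, for every $0<\alpha\le2/3$.*

*Proof.* Fix a feasible offline schedule and an item. Suppose the schedule transfers the item $N$ times, and its $N+1$ copies have total duration $L$. Then $L\ge T$, and the item's offline cost is at least $\mu L+\alpha\lambda N$.

Extend each of these $N+1$ time intervals by $\Delta$ to the right, and let $w(t)$ be the number of extended intervals containing $t$. Some offline copy exists at every time in $[0,T]$, and every request for the item lies in an offline copy on its own server. Hence

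$$
w\ge\max\{1,f\}\ \text{ on }[0,T+\Delta],\qquad \int_0^{T+\Delta}w=L+(N+1)\Delta. \tag{1}
$$

Suppose *PackCache* transfers the item $M$ times. By Observation 1, $(M+1)\Delta\le\int_0^{T+\Delta}f$. Also $\int_T^{T+\Delta}w\ge\Delta$. So (1) gives

$$
M\Delta\le L+N\Delta,\qquad \int_0^T w\le L+N\Delta. \tag{2}
$$

Under the prompt rule, Observation 2 gives $c\le w$, so the item's online cost is at most

$$
\mu\int_0^Tc+\lambda M\ \le\ \Big(\mu+\frac{\lambda}{\Delta}\Big)(L+N\Delta). \tag{3}
$$

For $\Delta=\lambda/\mu$ this equals $2\mu L+2\lambda N$. Under the renewal rule, $c\le w+1$ adds at most $\mu T\le\mu L$, so the cost is at most

$$
3\mu L+2\lambda N. \tag{4}
$$

Now $\frac2\alpha(\mu L+\alpha\lambda N)=\frac2\alpha\mu L+2\lambda N$. This dominates the first bound when $\alpha\le1$ and the second when $\alpha\le2/3$. Summing over the items completes the proof. ∎

The convention at the end of the sequence is not essential. The proof allows each item its own horizon, common to both schedules and no earlier than the item's last request. Charging only *PackCache* for the further period $[T,T+\Delta]$ adds at most $2k\lambda$ to the bound, independently of $n$.

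### 4.2 Complexity Analysis

The prompt rule adds one test and at most one deletion for each transferred item. The repair therefore takes constant extra time per request and leaves the mining of pairs unchanged.

## 5 Worst-Case Performance Studies

Theorem 1 does not depend on this section. By rescaling time and cost, we take $\lambda=\mu=1$ in the proofs below.

### 5.1 Impact of the Renewal Rule

**Theorem 2.** *Let $2/3\le\alpha\le1$ and $\Delta=\lambda/\mu$. Under the renewal rule, PackCache is $5/(1+\alpha)$-competitive. With four items, five servers and any support threshold $\gamma<1/4$, no smaller ratio holds, even with an additive constant.*

For the default values $\alpha=0.8$ and $\gamma=0.01$ of [1], the ratio is thus $25/9$, whereas $2/\alpha=5/2$.

*Proof. Lower bound.* Fix $0<\varepsilon<1/3$ and put $\tau_j=j(1+2\varepsilon)$. For $j=1,\dots,J$, round $j$ makes the following requests, in order, at distinct times in $[\tau_j,\tau_j+\varepsilon]$.

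1. If $j$ is odd, request $\{d_1,d_2\}$ at $s_2$ and $\{d_3,d_4\}$ at $s_3$. If $j$ is even, request $\{d_1,d_3\}$ at $s_4$ and $\{d_2,d_4\}$ at $s_5$.
2. Request each item singly at $s_1$.
3. Repeat the two requests of step 1.

Fix an item. Let $u_j$ be the time of its request in step 3, and call the copy serving that request the *outer copy* of round $j$. We claim that this is the only copy when round $j+1$ starts, and that its timer then runs until $u_j+2$.

For $j\ge2$, induction shows that the previous outer copy expires at $u_{j-1}+2\in(\tau_j+\varepsilon,\tau_j+1)$. Other copies exist then, so it is deleted. For all $j\ge1$, the copy on $s_1$ expires after the round but before $u_j+1$, and is also deleted. So the outer copy is alone at time $u_j+1<\tau_{j+1}$ and is renewed. This proves the claim.

Items paired in one round were in different pairs in the previous round. Hence, from round 2 onwards, no server can supply a package in step 1. In each round $2\le j\le J-2$, each item therefore incurs two full-price transfers, one unit of storage on $s_1$, and at least two units for its outer copy. *PackCache* pays at least $20(J-3)$.

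An offline schedule keeps all four items on $s_1$, sends two packages in step 1, and deletes the delivered copies after step 3. The support of each of the four pairs tends to $1/4>\gamma$, so packing is permitted after a bounded number of rounds. This schedule costs at most $4J(1+\alpha+3\varepsilon)+O(1)$. Let $J\to\infty$ and then $\varepsilon\to0$.

*Upper bound.* Keep the notation of Theorem 1 and put $e=\max\{0,c-w\}$. Then $e\le1$, and $e=0$ on $[0,1]$, where no copy is stale. We claim that

$$
f(t)+e(t+1)\le\tfrac32\,w(t)\qquad(0\le t\le T). \tag{5}
$$

By (1), this is immediate unless $f(t)=w(t)=1$. In that case, exactly one server $s$ has a request in $[t-1,t]$, say at time $u$, and the only extended interval containing $t$ is on $s$. The offline copy present at time $t$ is therefore on $s$, and its extension contains $t+1$.

Suppose an online copy on another server were stale at $t+1$. It would have existed without a request throughout $[t-1,t+1]$. Its timer would then have run out during $[u,u+1)$, while $s$ held a copy, and it would have been deleted. So every online copy at $t+1$ is fresh or on $s$. In either case, its server has an extended interval containing $t+1$. Thus $e(t+1)=0$, which proves (5).

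Observation 1 and (1) give $M\le\int_0^Tf+\int_T^{T+1}(w-1)$. Using (5) and $w\ge1$, we obtain

$$
M+\int_0^Te\ \le\ \frac32\Big(\int_0^Tw+\int_T^{T+1}(w-1)\Big)=\frac32(L+N).
$$

Since $c\le w+e$, it follows from (2) that the item's online cost is at most $\frac52L+\frac52N$. By (4), it is also at most $3L+2N$. Taking convex combinations, it is at most $aL+(5-a)N$ for every $a\in[\frac52,3]$. The choice $a=5/(1+\alpha)$ gives $\frac5{1+\alpha}(L+\alpha N)$. Sum over the items. ∎

### 5.2 Impact of the Timer Length Δ

Theorem 2 of [1] asserts that no deterministic online algorithm has a ratio below $2/\alpha$. Its argument keeps the timer fixed at $\lambda/\mu$. Part (a) below refutes the assertion for every $\alpha<1$. Part (b) confirms it for $\alpha=1$, where it is the lower bound of 2 known from [5].

**Theorem 3.** *Let $0<\alpha\le1$.*

*(a) With the prompt rule and $\Delta=\alpha\lambda/\mu$, PackCache is $(1+1/\alpha)$-competitive, even if it never packs.*

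*(b) If $\rho<1+1/\alpha$, then for sufficiently many servers no deterministic online algorithm that pays $\lambda$ for every item moved is $\rho$-competitive.*

*Proof.* (a) Inequality (3) holds for every $\Delta>0$. For $\Delta=\alpha$, its right-hand side is $(1+1/\alpha)(L+\alpha N)$.

(b) We use the usual rent-or-buy adversary. Fix an integer $K\ge1$ and $\delta>0$. During $(0,\delta)$, request $\{d_1,d_2\}$ once at each of $s_2,\dots,s_m$. These are the only two items, and their pair is always frequent.

Now treat each item on each of these servers separately. If the algorithm deletes the copy less than $\alpha$ after its latest request, request that item alone there within time $\delta$ after the deletion. Stop after $K$ repeats, or once the copy has been kept for time $\alpha$. Choose all request times distinct, and end with a request at $s_1$ at time $T=(K+1)(\alpha+\delta)$.

Consider one item and server with $q$ repeats. Let $X\le q\alpha$ be the sum of the $q$ holding times that preceded them, and let $A$ be the online cost of storing the item there and transferring it there. If $q<K$, then $A\ge q+1+X+\alpha$. If $q=K$, then $A\ge q+1+X$ and $A/K\ge1\ge\alpha$. In both cases,

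$$
(1+1/K)A\ \ge\ q+1+X+\alpha\ \ge\ (1+1/\alpha)(\alpha+X).
$$

Let $Y\ge2(m-1)\alpha$ be the sum of $\alpha+X$ over both items and these servers. The online cost is at least $(1+1/\alpha)Y/(1+1/K)$.

An offline schedule keeps both items on $s_1$, sends one package to each other server, and keeps each delivered item until its last request there. It pays at most $(1+K\delta/\alpha)Y+2T$. Taking $K$ large, then $\delta$ small, and then $m$ large makes the ratio exceed $\rho$. ∎

## 6 Conclusion

Prolonging the offline copies by one timer length reduces the analysis of *PackCache* to a single integral. This proves the $2/\alpha$ bound for all $\alpha$ under the prompt rule, and for the printed renewal rule on exactly the range where it holds, $\alpha\le2/3$. With a shorter timer and the prompt rule, it gives the ratio $1+1/\alpha$. We have not determined the best ratio for online algorithms that use the discount when $\alpha<1$.
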